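\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\para}[1]{\par\addvspace{0.8\baselineskip}\noindent\textbf{#1.}\enspace\ignorespaces}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\dd}{\mathrm d}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title[Entropy Regularization Is Nearly Minimax Robust]{Entropy Regularization Is Nearly Minimax Robust to Action-Symmetric Perturbations in Continuous-Time RL with Continuous Actions}
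\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Existing guarantees for entropy-regularized reinforcement learning (RL) under perturbed dynamics do not compare the regularized policy with the best robust policy. We make this comparison for finite-state jump processes and for elliptic diffusions on a torus, with actions in $\mathbb R^d$. We assume a unique, interior, nondegenerate optimal action and an almost everywhere nonzero value gradient. We measure the worst-case loss from the nominal optimum, over perturbations with bounded local relative entropy rate.

If every state faces the same family of perturbations, invariant under translating the actions, then a constant temperature attains the minimax loss over stationary policies up to a factor independent of the family. For arbitrary, possibly non-rectangular, sets that are invariant under rearranging the actions, a state-dependent temperature attains the factor $c_d+o(1)$ as the set shrinks uniformly over states. Here $c_d=(1+d/2)\,\Gamma(2+d/2)^{-2/(d+2)}<e$. This constant does not depend on the model and is sharp for every model in the class. For the relative-entropy sets of Cao, Acero, \v{S}i\v{s}ka and Zhang with budget $\varepsilon\to0$, we compute the minimax loss and the best constant temperature to leading order. Both are of order $\varepsilon^{2/(d+4)}$, whereas greedy and $\epsilon$-greedy policies lose a fixed amount.
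\end{abstract}

\keywords{Entropy regularization; minimax robustness; continuous-time reinforcement learning; continuous action spaces; rearrangement inequalities}

\maketitle

\section{Introduction}

A policy trained on a nominal model is usually deployed on a different system. When the actions form a continuum, this creates a particular weakness. A greedy policy relies on one action in each state, so a model error confined to a small neighborhood of that action affects every decision it makes.

Robust RL addresses model error by optimizing against an adversary \cite{iyengar,wiesemann}. Entropy regularization is a cheaper alternative. It uses only the nominal model, and it spreads probability over nearly optimal actions by an amount set by a temperature. Eysenbach and Levine \cite{eysenbach} showed that, after a transformation of the reward, the regularized objective gives a lower bound on a robust objective. Cao, Acero, \v{S}i\v{s}ka and Zhang \cite{cao} obtained such bounds in continuous time, for finite state and action spaces, measuring perturbations by their local relative entropy rate. In their experiments, moderate temperatures outperform greedy and $\epsilon$-greedy policies in the worst case.

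A lower bound cannot establish such an improvement. It also does not identify the right temperature, or say how much is lost by regularizing instead of solving the robust problem. We therefore ask:
\begin{quote}
\emph{How close is an entropy-regularized policy to the best possible policy under worst-case perturbations of the dynamics?}
\end{quote}
Some condition on the perturbations is needed, because the regularizer cannot know that certain actions are safer than others (Remark~\ref{rmk:need}). We consider uncertainty sets that single out no action in advance. Their shape is otherwise arbitrary.

\para{Our Contribution}
We treat finite-state jump processes and elliptic diffusions on a torus, with $d$-dimensional actions. The nominal problem must have a unique, interior, nondegenerate optimal action and an almost everywhere nonzero value gradient (Assumption~\ref{ass}). Perturbations have a bounded local entropy rate. Policies are stationary, and loss is measured from the nominal optimum.
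\begin{itemize}[leftmargin=10mm]
\item Suppose that every state faces the same translation-invariant family of perturbations. We determine the minimax loss up to constants independent of the family, and show that a constant temperature attains it (Theorem~\ref{thm:constant}). In contrast, $\epsilon$-greedy randomization improves on the greedy policy by at most a constant factor (Proposition~\ref{prop:greedy}).
\item For uniformly small sets that are invariant under rearranging the actions, a state-dependent temperature is within a factor $c_d+o(1)$ of the minimax loss, where $c_d<e$. Rectangularity is not needed. The constant $c_d$ is sharp for every model in our class (Theorem~\ref{thm:sharp}).
\item For the dynamics-only version of the robust sets of \cite{cao}, we find the leading term of the worst-case loss as the budget vanishes. This proves an inverted-U dependence of performance on the temperature, and gives the optimal constant temperature and the minimax loss in closed form (Theorem~\ref{thm:exact}).
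\end{itemize}

\subsection{Closely Related Works}

\para{Regularization and robustness}
Policy regularization is dual to robustness against reward perturbations \cite{husain,brekelmans,eysenbach}. For transition perturbations, \cite{eysenbach,ashlag,cao} give lower bounds. Ashlag et al.\ \cite{ashlag} also show that no nonzero reward-independent regularizer reproduces a transition-robust value for all rewards. This does not exclude the approximate optimality proved here. Exact reformulations use value-dependent regularizers \cite{derman}. For rectangular $L_p$ balls they lead to thresholded policies \cite{kumar}, and the truncated parabola in Theorem~\ref{thm:exact} is a continuous analogue of these. In continuous time, Gaussian regularized policies appear in \cite{wang}, and \cite{reisinger} proves stability of regularized feedback controls under changes of the model. We know of no earlier bound on the ratio between the worst-case loss of entropy-regularized policies and the minimax loss in these models.

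\para{Sources of the techniques}
We linearize the robust value through the performance difference identity \cite{kakade}. First-order expansions of robust values have a long history; see \cite{lam,bartl}. Here the expansion must be uniform over policies and uncertainty sets. The fact that a truncated parabola minimizes the $L^2$ norm at fixed variance is classical in statistics \cite{hodges,epanechnikov}, and \cite{lutwak} treats other $L^p$ norms. The constant $c_d'$ in Theorem~\ref{thm:exact} is accordingly a power of the classical efficiency of the Gaussian kernel. To handle all symmetric sets at once, we prove an inequality between entire concentration functions (Proposition~\ref{prop:gauss}).

\section{Problem Formulation}

\para{Entropy-regularized control}
The action space $\cA\subset\mathbb R^d$ is compact and convex with nonempty interior. The reference policy $\mu$ is uniform on $\cA$. Throughout, $n:=d/2$. Under action $a$, the state has generator
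\[
\cL^af(x)=\cL_0f(x)+b(x,a)\cdot\nabla f(x),\qquad x\in\cX .
\]
This notation covers two models.
\begin{itemize}[leftmargin=10mm]
\item \emph{Jump model.} The set $\cX$ is finite and $\dd x$ is counting measure. Each $x$ has a set $E_x$ of possible targets, with rates $b(x,a)=(\lambda^a_{xy})_{y\in E_x}$, all positive. We set $\nabla f(x)=(f(y)-f(x))_{y\in E_x}$ and $\cL_0=0$.
\item \emph{Diffusion model.} The set $\cX$ is the unit torus of dimension $d_0$, $b$ is the drift, and $\cL_0f=\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2f)$. The matrix $\sigma(x)$ is smooth and invertible.
\end{itemize}
The coefficient $b$, the reward $R$, and their first two derivatives in $a$ are jointly continuous. The initial law $\rho$ has a density that is bounded above and away from zero. The discount rate is $r>0$.

Let $\Pi$ be the set of stationary randomized policies, that is, Borel kernels $\pi(\dd a|x)$. As in \cite{cao}, the state $X$ under $\pi$ evolves with the averaged coefficient $\int b(x,a)\pi(\dd a|x)$. A \emph{temperature} is a Borel function $\tau:\cX\to(0,\infty)$. Constant $\tau$ is the standard case. The regularized objective is
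\[
\mathbb E^\pi_\rho\int_0^\infty re^{-rt}\Big(\int R(X_t,a)\,\pi(\dd a|X_t)-\tau(X_t)\,\mathrm{KL}(\pi\|\mu)(X_t)\Big)\dd t .
\]
Put $H(x,a,z)=R(x,a)+b(x,a)\cdot z$ and
\[
\cH_\tau(x,z)=\tau(x)\log\int e^{H(x,a,z)/\tau(x)}\mu(\dd a),\qquad \cH_0(x,z)=\max_aH(x,a,z).
\]
These Hamiltonians are bounded at $z=0$ and uniformly Lipschitz in $z$. By standard theory \cite{gt,krylov}, the equation $rV_\tau=\cL_0V_\tau+\cH_\tau(x,\nabla V_\tau)$ has a unique solution. In the diffusion model, the solution lies in $W^{2,q}$ for all finite $q$, and so is $C^1$. The regularized objective is maximized by the Gibbs policy
\[
\pi_\tau(\dd a|x)\propto\exp\big(H(x,a,\nabla V_\tau(x))/\tau(x)\big)\,\mu(\dd a).
\]
Write $V=V_0$ for the unregularized value function.

\begin{assumption}\label{ass}
For every $x$, the function $H(x,\cdot,\nabla V(x))$ has a unique maximizer $a^*(x)$. It lies in the interior of $\cA$, and the Hessian $-K(x)$ at that point is negative definite. Moreover, $\nabla V(x)\ne0$ for almost every $x$.
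\end{assumption}

The conditions on $a^*$ hold, for instance, when $b$ is affine in $a$, $R$ is strongly concave in $a$, and the maximizers are interior. The greedy policy is $\pi_0(\cdot|x)=\delta_{a^*(x)}$. Let $D^\pi$ be the density of the normalized discounted occupancy measure of $\pi$ in the nominal model, and put $\av{f}=\int D^{\pi_0}f\,\dd x$.

\para{Worst-case loss}
A perturbed model replaces $b$ by a Borel coefficient $\tilde b$ and leaves the reward unchanged. Following \cite{cao}, we measure it by the local relative entropy rate. In the two models this is, respectively,
\[
\ell_{\tilde b}(x,a)=\sum_{y\in E_x}\Big[\lambda^a_{xy}\log\frac{\lambda^a_{xy}}{\tilde\lambda^a_{xy}}-\lambda^a_{xy}+\tilde\lambda^a_{xy}\Big],
\qquad
\ell_{\tilde b}(x,a)=\tfrac12\big|\sigma(x)^{-1}(\tilde b-b)(x,a)\big|^2 .
\]
Fix $M\in(0,\infty)$. An \emph{uncertainty set} $\cC$ is a nonempty set of Borel functions $l:\cX\times\cA\to[0,M]$. It allows every model with $\ell_{\tilde b}\le l$ for some $l\in\cC$.

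Let $J(\pi;\tilde b)$ be the objective above, without the entropy term, in the model $\tilde b$. The worst-case loss and the minimax loss are
\[
L(\pi,\cC)=\sup_{l\in\cC}\ \sup_{\ell_{\tilde b}\le l}\big[J(\pi_0;b)-J(\pi;\tilde b)\big],
\qquad L^*(\cC)=\inf_{\pi\in\Pi}L(\pi,\cC).
\]
Minimizing $L(\cdot,\cC)$ is the same as maximizing the worst-case reward. Constants $c,C>0$, including those implicit in $\asymp$, depend only on the nominal model and $M$ unless stated otherwise.

\section{Main Theoretical Results}

We first show that a constant temperature attains the minimax order. We then find the sharp factor for state-dependent temperatures, and finally solve the small-budget problem for the sets of \cite{cao}. All proofs are in Appendix~\ref{app}.

\subsection{Minimax Order with a Constant Temperature}

Let $\cF$ be a nonempty family of Borel functions $\mathbb R^d\to[0,M]$ that is closed under translations. Let $\cC_\cF$ consist of all $l$ such that every $l(x,\cdot)$ is the restriction to $\cA$ of a member of $\cF$. Thus we may know the shape of the model error, but not which actions it affects. With $B_\varrho$ the centered ball of radius $\varrho$, define
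\[
N_\cF(\tau)=\sup_{f\in\cF}\frac1{|B_{\sqrt\tau}|}\int_{B_{\sqrt\tau}}\sqrt{f(a)}\,\dd a .
\]

\begin{theorem}\label{thm:constant}
Suppose that Assumption~\ref{ass} holds. There is $C$ such that, for every translation-invariant $\cF$ and every constant $\tau>0$,
\[
L(\pi_\tau,\cC_\cF)\le C\big(\tau+N_\cF(\tau)\big),
\qquad
L^*(\cC_\cF)\ge\frac1C\inf_{\tau'>0}\big(\tau'+N_\cF(\tau')\big).
\]
In particular, the infimum of $L(\pi_\tau,\cC_\cF)$ over constant temperatures is at most $C^2L^*(\cC_\cF)$.
\end{theorem}

The theorem needs no smallness condition. Up to constants, the temperature should balance the price $\tau$ of randomizing against the average model error over an action ball of radius $\sqrt\tau$. Uniform exploration cannot achieve this balance.

\begin{proposition}\label{prop:greedy}
Suppose that Assumption~\ref{ass} holds. For every uncertainty set $\cC$ and every $\epsilon\in[0,1]$,
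\[
L\big((1-\epsilon)\pi_0+\epsilon\mu,\cC\big)\ge c\,L(\pi_0,\cC).
\]
Moreover, $L(\pi_0,\cC_\cF)\asymp\sup_{f\in\cF}\sup_a\sqrt{f(a)}$ for translation-invariant $\cF$.
\end{proposition}

\begin{example}[\textbf{Rates}]
Evaluating $N_\cF$ gives the following orders as $\delta\to0$. The last row shows that the improvement does not require discontinuous errors.
\begin{center}
\begin{tabular}{lcc}
\toprule
Family $\cF$ & Minimax and best $\pi_\tau$ & Best $\epsilon$-greedy\\
\midrule
$f=M\mathbf 1_B$ with $|B|\le\delta$ & $\delta^{2/(d+2)}$ & $1$\\
$\int f\le\delta$ & $\delta^{2/(d+4)}$ & $1$\\
$\sqrt{f(a)}=(\delta-|a-a_0|)_+$, $a_0\in\mathbb R^d$ & $\delta^{(2d+2)/(d+2)}$ & $\delta$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\subsection{A Sharp Universal Factor}

For functions on $\cA$, write $f'\preceq f$ if $\sup f'\le\sup f$ and $\mu(f'>y)\le\mu(f>y)$ for all $y\ge0$. Call $\cC$ \emph{action-symmetric} if
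\[
l\in\cC\ \text{ and }\ l'(x,\cdot)\preceq l(x,\cdot)\text{ for all }x\quad\Longrightarrow\quad l'\in\cC .
\]
Bounds on $L^p(\mu)$ norms, on exponential moments and on the fraction of affected actions all have this property. The constraints may vary with the state and may couple the states in any way. Define
\[
\|\cC\|=\sup_{l\in\cC}\sup_x\int l(x,a)\,\mu(\dd a),
\qquad
c_d=\frac{n+1}{\Gamma(n+2)^{1/(n+1)}} .
\]
The numbers $c_d$ increase to $e$, starting from $c_1\approx1.241$ and $c_2=\sqrt2$.

\begin{theorem}\label{thm:sharp}
Suppose that Assumption~\ref{ass} holds, and let $\tau$ range over state-dependent temperatures.
\begin{enumerate}[label=(\roman*),leftmargin=10mm]
\item For every $\eta>0$ there is $\delta>0$ such that every action-symmetric $\cC$ with $\|\cC\|\le\delta$ satisfies
\[
\inf_\tau L(\pi_\tau,\cC)\le(c_d+\eta)\,L^*(\cC).
\]
Without the restriction on $\|\cC\|$, the same holds with a model-dependent constant $C$ in place of $c_d+\eta$.
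\item There are action-symmetric sets $\cC_\theta$ such that, as $\theta\to0$,
\[
\|\cC_\theta\|\to0,\qquad \inf_\tau L(\pi_\tau,\cC_\theta)\big/L^*(\cC_\theta)\to c_d .
\]
\end{enumerate}
\end{theorem}

Thus, for small action-symmetric sets, solving the robust problem exactly reduces the loss by a factor less than $e$, compared with tuning one temperature per state. The threshold $\delta$ depends on the model. The factor $c_d$ does not depend on the dynamics, the reward, the discount rate or the geometry of the set.

The theorem rests on a property of Gaussian measures. For a probability measure $\nu$ on $\mathbb R^d$, define the concentration function
\[
\Lambda_\nu(m)=\sup\{\nu(B):B\text{ Borel},\ |B|\le m|\cA|\},\qquad m>0 .
\]

\begin{proposition}\label{prop:gauss}
Let $Q(a)=\frac12(a-a_0)^\top K(a-a_0)$ with $K$ positive definite. Let $\gamma$ be the Gaussian law with density proportional to $e^{-Q/\tau}$, where $\tau>0$. For every probability measure $\nu$ on $\mathbb R^d$,
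\[
c_d\int Q\,\dd\nu\le\int Q\,\dd\gamma\quad\Longrightarrow\quad\Lambda_\gamma(m)\le c_d\,\Lambda_\nu(m)\ \text{ for all }m>0 .
\]
\end{proposition}

Here $\int Q\,\dd\nu$ represents the nominal price of randomizing with $\nu$, and $\Lambda_\nu$ determines how much a symmetric adversary can exploit $\nu$. The proof of Theorem~\ref{thm:sharp} applies the proposition at each state to a competing policy. The resulting temperature is built from that policy and does not depend on $\cC$.

\begin{remark}[\textbf{Role of the hypotheses}]\label{rmk:need}
Some symmetry is needed. Suppose that $\cC$ consists of one function, equal to $M$ on a small closed half-ball centered at $a^*(x)$ and zero elsewhere. A slight shift of the greedy action avoids it, so $L^*(\cC)=0$. Constant-temperature policies have loss bounded away from zero, because they give the half-ball mass tending to $1/2$ as $\tau\to0$.

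A continuum of actions is also needed for regularization to help against small perturbations. Consider a model with finitely many states and actions and with unique optimal actions. By continuity of the optimal action values, the greedy policy stays optimal under all sufficiently small changes of the rates.
\end{remark}

\subsection{The Optimal Temperature for Relative-Entropy Sets}

The intensity-based robust set of \cite{cao}, restricted to dynamics perturbations with $l\le M$, reads in our setting
\[
\cC^\pi_{\kappa,\varepsilon}=\Big\{l\ \Big|\ \int D^\pi(x)\,\kappa\log\Big[\int e^{l(x,a)/\kappa}\mu(\dd a)\Big]\dd x\le\varepsilon\Big\}.
\]
For $\kappa=\infty$, the term $\kappa\log[\,\cdot\,]$ is replaced by $\int l\,\dd\mu$. In \cite{cao}, $\kappa$ equals the temperature. We keep the two separate so that different temperatures face the same constraint.

Let $s(x)$ be the volatility of the value function under the greedy policy. In the two models,
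\[
s(x)^2=\sum_{y\in E_x}\lambda_{xy}^{a^*(x)}\big(V(y)-V(x)\big)^2,\qquad s(x)^2=|\sigma(x)^\top\nabla V(x)|^2,
\]
respectively. Put $Q_x(a)=\frac12(a-a^*(x))^\top K(x)(a-a^*(x))$ and
\[
v(x)=\frac{|\{Q_x\le1\}|}{|\cA|},\quad
w=\frac{s^2}{2^n\Gamma(n+1)\,v},\quad
W=\av{w^{\frac1{n+1}}}^{n+1},\quad
\chi=\frac{2^{n+1}\Gamma(n+2)}{(n+2)^{n+1}} .
\]

\begin{theorem}\label{thm:exact}
Suppose that Assumption~\ref{ass} holds. Let $\varepsilon\to0$, put $\theta=\varepsilon^{2/(d+4)}$, and let $\kappa=\kappa(\varepsilon)\in(0,\infty]$ satisfy $\kappa/\theta^2\to\infty$. Write $L_\varepsilon(\pi)=L(\pi,\cC^\pi_{\kappa,\varepsilon})$.
\begin{enumerate}[label=(\roman*),leftmargin=10mm]
\item If $\tau_\varepsilon/\theta$ converges uniformly to a positive continuous function $u$, then
\[
L_\varepsilon(\pi_{\tau_\varepsilon})/\theta\to n\av{u}+\sqrt{2\av{wu^{-n}}}.
\]
\item The infimum of $L_\varepsilon(\pi_\tau)$ over constant temperatures is asymptotic to $(n+2)\tau^*_\varepsilon$, where
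\[
\tau^*_\varepsilon=\big(\varepsilon\av{w}/2\big)^{2/(d+4)}.
\]
Constant temperatures $\tau_\varepsilon$ attain it asymptotically if and only if $\tau_\varepsilon/\tau^*_\varepsilon\to1$.
\item The minimax loss satisfies
\[
\inf_{\pi\in\Pi}L_\varepsilon(\pi)\sim(n+2)\big(\varepsilon\chi W/2\big)^{2/(d+4)}.
\]
The infimum over $u$ of the limit in (i) exceeds the corresponding minimax limit by the factor $c_d'=\chi^{-2/(d+4)}<e/2$.
\item For all $\varepsilon>0$ and $\epsilon\in[0,1]$, we have $L_\varepsilon((1-\epsilon)\pi_0+\epsilon\mu)\ge c$.
\end{enumerate}
\end{theorem}

The condition on $\kappa$ allows any fixed value. It also allows $\kappa=\tau^*_\varepsilon$, which is the choice made in \cite{cao}. For constant temperatures of order $\theta$, part (i) says that
\[
L_\varepsilon(\pi_\tau)\sim\frac d2\,\tau+\sqrt{2\varepsilon\av{w}}\;\tau^{-d/4}.
\]
Worst-case performance therefore first rises and then falls with $\tau$. The minimax value is approached by policies with densities proportional to $(y(x)-Q_x)_+$, for suitable levels $y(x)$.

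\subsection{Illustration for Machine Maintenance}

Let a machine be down ($x=0$) or up ($x=1$). Effort $a\in[1/2,3/2]$ gives the repair rate $\lambda^a_{01}=a$ and the failure rate $\lambda^a_{10}=2-a$. The reward is $R(x,a)=(r+2)x-a^2/2$. The Bellman equation gives $V(1)-V(0)=1$. Hence $a^*=K=s=1$ and $w=1/(4\Gamma(3/2))$ in both states.

By Theorem~\ref{thm:exact}, the best constant temperature is asymptotically $0.457\,\varepsilon^{2/5}$. Its loss is $1.142\,\varepsilon^{2/5}$, and the minimax loss is $1.119\,\varepsilon^{2/5}$. Standard entropy regularization is thus within about two percent of the minimax loss, while the loss of every $\epsilon$-greedy policy stays bounded away from zero.

\section{Conclusion}

For the nondegenerate continuous-action models studied here, entropy regularization is close to optimal against perturbations that single out no action. A constant temperature attains the minimax order when all states face the same translation-invariant family. A state-dependent temperature attains the sharp factor $c_d<e$ in the limit of uniformly small action-symmetric sets.

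\para{Limitations and Future Work}
The sharp constants are asymptotic, and the factor for a constant temperature depends on the model. Choosing the temperature requires information about the uncertainty set. Our comparison is with stationary policies, so it excludes learning during deployment. We do not treat boundary or degenerate maximizers, unbounded state spaces, or controlled or perturbed volatility. In particular, our theorems do not apply directly to the finite-action experiments of \cite{cao}.

\begin{thebibliography}{99}
\bibitem{aronson} D.~G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22, 1968.
\bibitem{ashlag} Y.~Ashlag, U.~Koren, M.~Mutti, E.~Derman, P.-L. Bacon, and S.~Mannor. State entropy regularization for robust reinforcement learning. \emph{NeurIPS}, 2025.
\bibitem{bartl} D.~Bartl, A.~Neufeld, and K.~Park. Sensitivity of robust optimization problems under drift and volatility uncertainty. Preprint, 2023.
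\bibitem{brekelmans} R.~Brekelmans et al. Your policy regularizer is secretly an adversary. arXiv:2203.12592, 2022.
\bibitem{cao} J.~Cao, F.~Acero, D.~\v{S}i\v{s}ka, and Y.~Zhang. Entropy regularization improves policy robustness in continuous-time reinforcement learning. arXiv:2607.03168, 2026.
\bibitem{derman} E.~Derman, M.~Geist, and S.~Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. \emph{NeurIPS}, 2021.
\bibitem{epanechnikov} V.~A. Epanechnikov. Non-parametric estimation of a multivariate probability density. \emph{Theory Probab. Appl.}, 14, 1969.
\bibitem{eysenbach} B.~Eysenbach and S.~Levine. Maximum entropy RL (provably) solves some robust RL problems. \emph{ICLR}, 2022.
\bibitem{friedman} A.~Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.
\bibitem{gt} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
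\bibitem{hodges} J.~L. Hodges and E.~L. Lehmann. The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.}, 27, 1956.
\bibitem{husain} H.~Husain, K.~Ciosek, and R.~Tomioka. Regularized policies are reward robust. \emph{AISTATS}, 2021.
\bibitem{iyengar} G.~Iyengar. Robust dynamic programming. \emph{Math. Oper. Res.}, 30, 2005.
\bibitem{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{kallenberg} O.~Kallenberg. \emph{Random Measures, Theory and Applications}. Springer, 2017.
\bibitem{krylov} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{kumar} N.~Kumar, K.~Levy, K.~Wang, and S.~Mannor. Efficient policy iteration for robust Markov decision processes via regularization. Preprint, 2022.
\bibitem{lam} H.~Lam. Robust sensitivity analysis for stochastic systems. \emph{Math. Oper. Res.}, 41, 2016.
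\bibitem{lutwak} E.~Lutwak, D.~Yang, and G.~Zhang. Moment-entropy inequalities. \emph{Ann. Probab.}, 32, 2004.
\bibitem{reisinger} C.~Reisinger and Y.~Zhang. Regularity and stability of feedback relaxed controls. \emph{SIAM J. Control Optim.}, 59, 2021.
\bibitem{wang} H.~Wang, T.~Zariphopoulou, and X.~Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. \emph{J. Mach. Learn. Res.}, 21, 2020.
\bibitem{wiesemann} W.~Wiesemann, D.~Kuhn, and B.~Rustem. Robust Markov decision processes. \emph{Math. Oper. Res.}, 38, 2013.
\end{thebibliography}

\appendix

\section{Proofs}\label{app}

Assumption~\ref{ass} is in force throughout. Norms $\|\cdot\|_q$ refer to the measure $\dd x$. Define the action gap
\[
\Delta(x,a)=\cH_0(x,\nabla V(x))-H(x,a,\nabla V(x)).
\]
By compactness, continuity and uniqueness of the maximizer, the functions $a^*,K,s,v,w$ are continuous. Moreover, uniformly in $x$,
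\begin{equation}\label{eq:gap}
\Delta(x,a)\asymp|a-a^*(x)|^2,\qquad \Delta(x,a)/Q_x(a)\to1\quad\text{as }a\to a^*(x).
\end{equation}
For small $y$, we have $\mu(Q_x\le y)=v(x)y^n$.

\subsection{Linearization of the Worst-Case Loss}

In both models, $\ell_{\tilde b}\le M$ implies $|\tilde b-b|\le C\sqrt{\ell_{\tilde b}}$. Call $\beta$ \emph{admissible} if $\beta(x)=\int\tilde b(x,a)\pi(\dd a|x)$ for some such $\tilde b$ and some $\pi\in\Pi$. Admissible coefficients are uniformly bounded. Let $G_\beta=(r-\cL_0-\beta\cdot\nabla)^{-1}$, and let $D_\beta$ be the normalized discounted occupancy density. Dynkin's formula, which holds for $W^{2,q}$ functions with large $q$ in the diffusion model \cite{krylov}, gives
\begin{equation}\label{eq:dynkin}
r\int f\,\dd\rho=\int D_\beta\,(rf-\cL_0f-\beta\cdot\nabla f)\,\dd x .
\end{equation}

\begin{lemma}\label{lem:resolvent}
There is $q\in(2,\infty)$, with conjugate exponent $q'$, such that the following hold for all admissible $\beta,\beta'$ and bounded Borel $f$.
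\begin{enumerate}[label=(\alph*),leftmargin=10mm]
\item $c\le D_\beta\le C$.
\item $\|\nabla G_\beta f\|_j\le C\|f\|_i$ for $(i,j)\in\{(1,q'),(2,2),(q,\infty)\}$.
\item $\|D_\beta-D_{\beta'}\|_\infty\le C\|\beta-\beta'\|_1^{1/q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the jump model, (a) holds because $\rho$ has full support and the rates are bounded. Part (b) follows from $\|G_\beta f\|_\infty\le\|f\|_\infty/r$ and equivalence of norms.

In the diffusion model, take $q=d_0+2$. We use two classical estimates for $0<t\le1$. The transition density of an elliptic diffusion with smooth $\sigma$ and bounded drift lies between two kernels of the form $C_1t^{-d_0/2}e^{-C_2|x-y|^2/t}$, with constants depending on the drift only through its bound \cite{aronson}. Without drift, its $x$-gradient is at most $Ct^{-(d_0+1)/2}e^{-c|x-y|^2/t}$ \cite{friedman}.

By the first estimate and the bounds on $\rho$, the density of $X_t$ lies between two positive constants for $t\le1$. The Markov property at time $t-1$ extends this to all $t$. This proves (a), and also $\|G_\beta f\|_1\le C\|f\|_1$. Jensen's inequality then gives $\|G_\beta f\|_i\le C\|f\|_i$.

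By the second estimate and Young's inequality, $\nabla e^{t\cL_0}$ maps $L^i$ to $L^j$ with norm at most $Ce^{Ct}t^{-1/2-d_0/(2q)}$, for each pair in (b). This is integrable at zero. Hence the norm of $\nabla(r'-\cL_0)^{-1}:L^i\to L^j$ tends to zero as $r'\to\infty$. The function $f_1=G_\beta f$ is $C^1$ and satisfies
\[
f_1=(r'-\cL_0)^{-1}\big(f+(r'-r)f_1+\beta\cdot\nabla f_1\big).
\]
Take gradients and use $\|\nabla f_1\|_i\le\|\nabla f_1\|_j$. For a large fixed $r'$, the last term is absorbed, which proves (b).

In both models, applying \eqref{eq:dynkin} to $G_{\beta'}f$ gives
\[
\Big|\int(D_\beta-D_{\beta'})f\,\dd x\Big|=\Big|\int D_\beta\,(\beta-\beta')\cdot\nabla G_{\beta'}f\,\dd x\Big|\le C\|\beta-\beta'\|_q\|f\|_1 .
\]
Since $\beta-\beta'$ is bounded, (c) follows.
\end{proof}

For $y\in[0,M]$, let $h(x,a,y)$ be the maximum of $(b(x,a)-\tilde b)\cdot\nabla V(x)$ over vectors $\tilde b$ whose local entropy rate at $(x,a)$ is at most $y$. It is nondecreasing in $y$. We claim that
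\begin{equation}\label{eq:harm}
h(x,a,y)=\sqrt{2y}\,s(x)\,k(x,a,y),\qquad k(x,a^*(x),0)=1,
\end{equation}
with $k$ continuous and positive on $\cX\times\cA\times[0,M]$, and that there is a Borel maximizer.

In the diffusion model, Cauchy--Schwarz gives $k=1$ and an explicit maximizer. In the jump model, the feasible set for $y>0$ is compact, strictly convex and continuous in $(a,y)$, and it contains $b(x,a)$ in its interior. Since $\nabla V(x)\ne0$, the maximum is positive and the maximizer is unique and continuous. As $y\to0$, the feasible set, centered and divided by $\sqrt{2y}$, converges uniformly in $a$ to the ellipsoid $\{\xi:\sum_{x'}\xi_{x'}^2/\lambda^a_{xx'}\le1\}$. This proves the claim.

Define the \emph{linearized loss}
\[
\bar L(\pi,\cC)=\av{\int\Delta(\cdot,a)\,\pi(\dd a|\cdot)}+\sup_{l\in\cC}\av{\int h\big(\cdot,a,l(\cdot,a)\big)\,\pi(\dd a|\cdot)} .
\]
We abbreviate the inner integrals as $\int\Delta\,\dd\pi$ and $\int h(l)\,\dd\pi$.

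\begin{lemma}\label{lem:linear}
There is a function $\omega$ with $\omega(0+)=0$ such that, for all $\pi$ and $\cC$, the numbers $L=L(\pi,\cC)$ and $\bar L=\bar L(\pi,\cC)$ satisfy
\[
c\bar L\le L\le C\bar L,\qquad |L-\bar L|\le\omega(\bar L)\bar L,\qquad\|D^\pi/D^{\pi_0}-1\|_\infty\le\omega(\bar L).
\]
\end{lemma}

\begin{proof}
Let $\ell_{\tilde b}\le l\in\cC$, and let $\beta$ be the $\pi$-average of $\tilde b$. By \eqref{eq:dynkin} and the Bellman equation,
\[
J(\pi_0;b)-J(\pi;\tilde b)=\int D_\beta\int\big[\Delta+(b-\tilde b)\cdot\nabla V\big]\dd\pi\,\dd x\le\int D_\beta\int\big[\Delta+h(l)\big]\dd\pi\,\dd x .
\]
Equality holds when $\tilde b$ is the maximizer defining $h(l)$. The last integrand is nonnegative, so Lemma~\ref{lem:resolvent}(a) gives the first claim. By \eqref{eq:gap} and \eqref{eq:harm}, for every $\eta>0$,
\[
\|\beta-b(\cdot,a^*)\|_1\le C\iint\big(\sqrt\Delta+\sqrt l\big)\dd\pi\,\dd x\le C\big(\sqrt{\bar L}+\bar L/\eta+|\{s<\eta\}|\big).
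\]
Take $\eta=\sqrt{\bar L}$, or let $\eta\to0$ if $\bar L=0$. Since $s>0$ almost everywhere, the bound tends to zero with $\bar L$. Lemma~\ref{lem:resolvent} then gives $\|D_\beta/D^{\pi_0}-1\|_\infty\le\omega(\bar L)$, uniformly in $\tilde b$. The other two claims follow.
\end{proof}

\subsection{Gibbs Policies at Low Temperature}

\begin{lemma}\label{lem:soft}
For every temperature $\tau$, the error $\zeta=\nabla V_\tau-\nabla V$ satisfies
\[
\|\zeta\|_\infty\le C\|(\tau\wedge1)^{3/4}\|_q,\qquad\|\zeta\|_2^2\le C\|\tau\|_\infty^{1/2}\|\tau\|_1 .
\]
For each $\tau_0>0$ there is $c(\tau_0)>0$ such that $\int\Delta\,\dd\pi_\tau\ge c(\tau_0)$ wherever $\tau(x)\ge\tau_0$.
\end{lemma}

\begin{proof}
The $z$-gradient of $\cH_\tau$ is a Gibbs average of $b$. Hence $\cH_\tau(x,\nabla V_\tau)-\cH_\tau(x,\nabla V)=\beta\cdot\zeta$ for an admissible $\beta$. Subtracting the Bellman equations gives
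\[
V_\tau-V=G_\beta f,\qquad f=\tau\log\int e^{-\Delta/\tau}\dd\mu .
\]
We have $-C\le f\le0$. By \eqref{eq:gap}, the integral is at least $c\tau^n$ when $\tau\le1$. Thus $|f|\le C(\tau\wedge1)^{3/4}$, and Lemma~\ref{lem:resolvent}(b) gives both bounds. In particular, $\zeta$ is bounded uniformly in $\tau$. Where $\tau(x)\ge\tau_0$, the Gibbs density is therefore at least $e^{-C/\tau_0}$, which proves the last claim.
\end{proof}

Let $\Phi(y)=\Gamma(n)^{-1}\int_0^yt^{n-1}e^{-t}\dd t$. For the Gaussian law in Proposition~\ref{prop:gauss}, this is the distribution function of $Q/\tau$, and $\int Q\,\dd\gamma=n\tau$.

\begin{lemma}\label{lem:laplace}
Fix a state $x$, a number $\tau>0$ and a vector $\zeta$. Let $\gamma$ have $\mu$-density $p\propto e^{H(x,\cdot,\nabla V(x)+\zeta)/\tau}$. If $\tau+|\zeta|$ is small, then $p$ has a unique mode $\hat a$, with $|\hat a-a^*(x)|\le C|\zeta|$. The following hold as $\tau+|\zeta|\to0$, uniformly in $x$.
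\begin{enumerate}[label=(\alph*),leftmargin=10mm]
\item $p(a)\le C\tau^{-n}e^{-c|a-\hat a|^2/\tau}$.
\item $\int\Delta\,\dd\gamma\sim n\tau+Q_x(\hat a)$.
\item $\int p^2\,\dd\mu\sim\big(2^n\Gamma(n+1)v(x)\tau^n\big)^{-1}$.
\item $\Lambda_\gamma(m)\sim\Phi\big((m/v(x))^{1/n}/\tau\big)$, uniformly in $m>0$. The same holds for the $\gamma$-mass of the ellipsoid $\{Q_x\le(m/v(x))^{1/n}\}$ translated to have center $\hat a$.
\end{enumerate}
\end{lemma}

\begin{proof}
For small $\zeta$, the Hamiltonian is uniformly strongly concave on a ball of fixed radius about $a^*(x)$. Outside that ball it stays a fixed amount below its maximum. This gives the claims about $\hat a$, and shows that the gap from the maximum is comparable to $|a-\hat a|^2$. Part (a) follows.

Substitute $a=\hat a+\sqrt\tau K(x)^{-1/2}\xi$. By Taylor's theorem and (a), the Lebesgue density of $\xi$ converges locally uniformly to the standard Gaussian density, under a fixed Gaussian envelope. It therefore converges in $L^1$, $L^2$ and $L^\infty$, and its first two moments converge. This proves (c), and shows that $\int Q_x\,\dd\gamma\sim n\tau+Q_x(\hat a)$. Part (b) follows from \eqref{eq:gap}, because the mass outside any fixed ball about $a^*(x)$ is $o(\tau)$.

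By convergence in $L^1$ and $L^\infty$, the two laws of $\xi$ differ by $o(1)\min(1,y)$ on every set of volume at most $y$. The standard Gaussian mass of the centered ball of volume $y$ is at least $c\min(1,y)$. This proves (d).
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:constant} and Proposition~\ref{prop:greedy}}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
By Lemma~\ref{lem:linear}, it suffices to bound $\bar L$. The upper bound is trivial when $\tau$ exceeds a fixed constant, since $\bar L\le C$. For small $\tau$, Lemmas~\ref{lem:soft} and~\ref{lem:laplace}(b) give $\int\Delta\,\dd\pi_\tau\le C\tau$. Cover $\mathbb R^d$ by balls of radius $\sqrt\tau$ centered on a cubic lattice of mesh $\sqrt{\tau/d}$. By translation invariance, the average of $\sqrt f$ over each ball is at most $N_\cF(\tau)$ for $f\in\cF$. Summing the bound of Lemma~\ref{lem:laplace}(a) over these balls gives $\int h(l)\,\dd\pi_\tau\le CN_\cF(\tau)$.

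For the lower bound, take any $\pi$ and any $\theta>\bar L(\pi,\cC_\cF)$. Fix $s_0>0$ with $|\{s\ge s_0\}|>0$. Apply Markov's inequality in $x$ and then in $a$, using \eqref{eq:gap}. For $\tau=C_1\theta$ with $C_1$ large, we obtain a set $\cX'\subset\{s\ge s_0\}$ of measure at least $c$ on which
\[
\pi\big(a^*(x)+B_{\sqrt\tau}\,\big|\,x\big)\ge1/2 .
\]
For $f\in\cF$ and $\xi\in B_{2\sqrt\tau}$, the function $l_\xi(x,a)=f(a-a^*(x)+\xi)$ belongs to $\cC_\cF$. If $|a-a^*(x)|\le\sqrt\tau$, then $a-a^*(x)+B_{2\sqrt\tau}$ contains $B_{\sqrt\tau}$. Averaging over uniform $\xi$ and using \eqref{eq:harm} gives
\[
\theta\ge\frac{c}{|B_{\sqrt\tau}|}\int_{B_{\sqrt\tau}}\sqrt{f(a)}\,\dd a .
\]
Hence $\tau+N_\cF(\tau)\le C\theta$. Now let $\theta$ decrease to $\bar L(\pi,\cC_\cF)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Since $h\ge0$ and $\int\Delta\,\dd\mu\ge c$, the linearized loss of the mixture is at least $c\epsilon+(1-\epsilon)\bar L(\pi_0,\cC)$. As $\bar L(\pi_0,\cC)\le C$, Lemma~\ref{lem:linear} gives the first claim. For the second, translate any point of any $f\in\cF$ to $a^*(x)$ and use \eqref{eq:harm}.
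\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}}

\begin{proof}
\emph{Step 1: two constants.}
The function $\varphi(y)=\log\Gamma(y+1)-y\log y$ satisfies $\varphi(0+)=0$ and $\varphi''(y)=\sum_{j\ge1}(y+j)^{-2}-1/y<0$. Hence $\log c_d=-\varphi(n+1)/(n+1)$ increases strictly in $n$. By Stirling's formula its limit is $1$. Next put
\[
\alpha_n=\max_{y\ge1}\frac{1-y^{-n}}y=n(n+1)^{-1-1/n}.
\]
The first expression shows that $\alpha_n$ increases in $n$ and is less than $1$. We claim that
\begin{equation}\label{eq:numeric}
c_d>1+\alpha_n .
\end{equation}
By monotonicity, four cases suffice.
\begin{itemize}[leftmargin=10mm]
\item For $n=1/2$, we have $c_d>1.24$ and $\alpha_n=4/27$.
\item For $1\le n\le2$, we have $c_d\ge\sqrt2$ and $\alpha_n\le\alpha_2<0.39$.
\item For $2\le n\le5$, we have $c_d\ge3/6^{1/3}>1.65$ and $\alpha_n\le\alpha_5<0.59$.
\item For $n\ge5$, we have $c_d\ge6/720^{1/6}>2$.
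\end{itemize}

\emph{Step 2: reduction to mixtures of balls.}
By an affine change of variables and a common rescaling of $Q$ and $\tau$, assume that $Q(a)=|a|^2/2$ and $m|\cA|=|\{Q\le1\}|$. Convolving $\nu$ with a narrow Gaussian does not increase $\Lambda_\nu$ and changes $\int Q\,\dd\nu$ arbitrarily little. By continuity in $\tau$, we may therefore assume that $\nu$ has a density. Symmetric decreasing rearrangement preserves $\Lambda_\nu$ and does not increase $\int Q\,\dd\nu$.

We may thus take $\nu$ to be a mixture of the uniform laws on the balls $\{Q\le Y\}$, for a positive random variable $Y$. The mean of $Q$ on such a ball is $nY/(n+1)$. Therefore
\[
\mathbb EY\le\bar y:=\frac{(n+1)\tau}{c_d},\qquad
\Lambda_\nu(m)=\mathbb E\min(1,Y^{-n}),\qquad
\Lambda_\gamma(m)=F(\bar y),
\]
where $F(y)=\Phi\big((n+1)/(c_dy)\big)$.

\emph{Step 3: a convex majorant.}
We have $\Phi(t)\le t^n/\Gamma(n+1)$ and $c_d^{\,n+1}=(n+1)^n/\Gamma(n+1)$. Hence $F(y)\le\min(1,c_dy^{-n})$. The definition of $\alpha_n$ gives $1-\alpha_ny\le\min(1,y^{-n})$. So the nonincreasing function
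\[
\psi(y)=\max\{F(y),\,c_d(1-\alpha_ny)\}
\]
is at most $c_d\min(1,y^{-n})$.

The function $-F'(y)$ is proportional to $y^{-n-1}e^{-(n+1)/(c_dy)}$, which decreases for $y\ge1/c_d$. Thus $F$ and $\psi$ are convex on $[1/c_d,\infty)$. By \eqref{eq:numeric}, the affine term in $\psi$ exceeds $1$ on a neighborhood of $(0,1/c_d]$, so $\psi$ is affine there. Hence $\psi$ is convex on $(0,\infty)$. Jensen's inequality gives
\[
\Lambda_\gamma(m)\le\psi(\bar y)\le\psi(\mathbb EY)\le\mathbb E\psi(Y)\le c_d\Lambda_\nu(m).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

We first check that the adversary can rearrange a perturbation measurably in the state.

\begin{lemma}\label{lem:rearrange}
Let $\nu_x$ be a Borel probability kernel on $\cA$, and let $l:\cX\times\cA\to[0,M]$ be Borel. Put $m_x(y)=\mu(l(x,\cdot)>y)$. There is a Borel $l'$ such that, for all $x$, we have $l'(x,\cdot)\preceq l(x,\cdot)$ and
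\[
\nu_x\big(l'(x,\cdot)>y\big)=\Lambda_{\nu_x}(m_x(y))\quad\text{whenever }y\ge0\text{ and }m_x(y)>0 .
\]
\end{lemma}

\begin{proof}
The Lebesgue decomposition of kernels \cite[Ch.~1]{kallenberg} provides a jointly Borel $\mu$-density $p_x(a)$ of the absolutely continuous part of $\nu_x$, equal to $+\infty$ on a $\mu$-null set carrying the singular part. Rank the actions by density, breaking ties with the first coordinate:
\[
U(x,a)=\mu\{a':p_x(a')>p_x(a)\}+\mu\{a':p_x(a')=p_x(a),\ a_1'<a_1\}.
\]
Then $U$ is Borel, and $U(x,\cdot)$ is uniform on $[0,1]$ under $\mu$. For $0<m\le1$, the set $\{U(x,\cdot)<m\}$ has measure $m$, carries the singular part, and consists of points of highest density. Its $\nu_x$-mass is therefore $\Lambda_{\nu_x}(m)$. Define
\[
l'(x,a)=\int_0^M\mathbf 1\{U(x,a)<m_x(y)\}\,\dd y .
\]
Since $m_x$ is nonincreasing and right-continuous, $l'(x,a)>y$ if and only if $U(x,a)<m_x(y)$. Both claims follow.
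\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Fix $\eta\in(0,1/4)$. Constants in $O(\eta)$ depend only on the model and $M$. Choose $\varrho>0$ such that $A_x=a^*(x)+B_\varrho$ lies in $\cA$, and such that for $a\in A_x$ and $y\in[0,M]$,
\[
\Delta(x,a)\ge(1-\eta)Q_x(a),\qquad\Big|\frac{k(x,a,y)}{k(x,a^*(x),y)}-1\Big|\le\eta .
\]

\emph{The temperature.}
Let $\pi$ be a policy whose mean gap $g=\int\Delta\,\dd\pi$ has $\|g\|_1>0$. Define
\[
\tau(x)=\frac{c_d}{n(1-\eta)^2}\min\big\{\bar g,\ g(x)+\eta\|g\|_1\big\}.
\]
Here $\bar g>0$ is a small constant depending on $\eta$ but not on $\pi$. By Markov's inequality and Lemmas~\ref{lem:soft} and~\ref{lem:laplace}, we can choose it so that:
\begin{itemize}[leftmargin=10mm]
\item $\pi(A_x|x)\ge1-\eta$ wherever $g(x)\le\bar g$;
\item Lemma~\ref{lem:laplace} applies to every $\pi_\tau(\cdot|x)$, with relative errors at most $\eta$;
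\item $\pi_\tau(\cA\setminus A_x|x)\le\eta\tau(x)$ for all $x$, and $\|\zeta\|_2^2\le\eta\|\tau\|_1$.
\end{itemize}
Since $Q_x(\hat a)\le C|\zeta(x)|^2$ and $\|\tau\|_1\le C\av{g}$, we get
\begin{equation}\label{eq:price}
\av{\int\Delta\,\dd\pi_\tau}\le(1+\eta)\av{n\tau+C|\zeta|^2}\le(c_d+O(\eta))\av{g}.
\end{equation}

\emph{States with $g(x)\le\bar g$.}
Let $\nu_x$ be $\pi(\cdot|x)$ conditioned on $A_x$. At the other states, put $\nu_x=\mu$. Given $l\in\cC$, let $l'$ be as in Lemma~\ref{lem:rearrange}. Action symmetry gives $l'\in\cC$. When $g(x)\le\bar g$,
\[
c_d\int Q_x\,\dd\nu_x\le\frac{c_d\,g(x)}{(1-\eta)^2}\le n\tau(x).
\]
Proposition~\ref{prop:gauss} and Lemma~\ref{lem:laplace}(d) then yield, for all $y\ge0$,
\[
\pi_\tau\big(l(x,\cdot)>y\,\big|\,x\big)\le(1+\eta)\,c_d\,\nu_x\big(l'(x,\cdot)>y\big).
\]
This includes the case $m_x(y)=0$, because $\pi_\tau(\cdot|x)$ has a density. Integrate in $y$ against the continuous nondecreasing function $h(x,a^*(x),\cdot)$, which vanishes at zero. Then use the choice of $A_x$ and the two bounds on its mass. This gives
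\begin{equation}\label{eq:exposure}
\int h(l)\,\dd\pi_\tau\le(c_d+O(\eta))\int h(l')\,\dd\pi+C\eta\,\tau(x).
\end{equation}

\emph{States with $g(x)>\bar g$.}
Here $\tau(x)$ equals the fixed number $\bar\tau=c_d\bar g/(n(1-\eta)^2)$. By Lemma~\ref{lem:laplace}(a),
\begin{equation}\label{eq:large}
\int h(l)\,\dd\pi_\tau\le C\bar\tau^{-n}\|\cC\|^{1/2}.
\end{equation}
If $\|\cC\|$ is small enough, this is at most $\eta\bar\tau$, so \eqref{eq:exposure} holds at these states too.

\emph{Conclusion.}
Average \eqref{eq:exposure}, take the supremum over $l$, and add \eqref{eq:price}. We obtain
\[
\bar L(\pi_\tau,\cC)\le(c_d+O(\eta))\,\bar L(\pi,\cC).
\]
The restriction $\|g\|_1>0$ does not change the infimum of the right side. Indeed, mixing $\pi$ with weight $\epsilon$ on $\mu$ raises $\bar L$ by at most $C\epsilon$. Also, for every small constant $\tau'$,
\[
\inf_\pi\bar L(\pi,\cC)\le\bar L(\pi_{\tau'},\cC)\le C\big(\tau'+(\tau')^{-n}\|\cC\|^{1/2}\big).
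\]
So this infimum tends to zero uniformly as $\|\cC\|\to0$. Lemma~\ref{lem:linear} now transfers the comparison from $\bar L$ to $L$. Renaming $\eta$ proves the first claim.

For arbitrary $\|\cC\|$, fix $\eta=1/8$. The right side of \eqref{eq:large} is then at most a constant times $\bar\tau$. The same argument gives $\bar L(\pi_\tau,\cC)\le C\bar L(\pi,\cC)$, and Lemma~\ref{lem:linear} proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
For small $\theta$, take the action-symmetric set
\[
\cC_\theta=\Big\{l\ \Big|\ 2l\le\theta,\ \int\sqrt{2l(x,a)}\,\mu(\dd a)\le\theta^{n+1}\text{ for all }x\Big\}.
\]
For positive continuous $u$, use the uniform law on $\{Q_x\le\theta u(x)\}$ as a policy. Its $\mu$-density is $1/(v\theta^nu^n)$ on that set. By Lemma~\ref{lem:linear}, \eqref{eq:gap} and \eqref{eq:harm},
\[
\limsup_{\theta\to0}\frac{L^*(\cC_\theta)}\theta\le\inf_u\av{\frac{nu}{n+1}+\frac s{vu^n}}=\av{\Big(\frac{(n+1)s}v\Big)^{1/(n+1)}}=:I>0 .
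\]

Conversely, take a sequence $\theta\to0$ and temperatures $\tau_\theta$ with $L(\pi_{\tau_\theta},\cC_\theta)=O(\theta)$. The last claim of Lemma~\ref{lem:soft} shows that $\tau_\theta\to0$ in measure. Its first claim then gives $\|\zeta\|_\infty\to0$. Let $l(x,\cdot)$ equal $\theta/2$ on the ellipsoid of Lemma~\ref{lem:laplace}(d) with $m=\theta^{n+1/2}$, and zero elsewhere. Then $l\in\cC_\theta$.

Fix $x$ with $s(x)>0$, and consider a subsequence along which $\tau_\theta(x)/\theta\to u\in[0,\infty]$. If $0<u<\infty$, then Lemma~\ref{lem:laplace} and $\Phi(y)\sim y^n/\Gamma(n+1)$ as $y\to0$ give
\[
\liminf\frac1\theta\int\big[\Delta+h(l)\big]\dd\pi_{\tau_\theta}\ge nu+\frac s{\Gamma(n+1)vu^n}\ge(n+1)\Big(\frac s{\Gamma(n+1)v}\Big)^{1/(n+1)} .
\]
If $u=\infty$, the gap term on the left tends to infinity, by Lemmas~\ref{lem:soft} and~\ref{lem:laplace}(b). If $u=0$, the other term does, by Lemma~\ref{lem:laplace}(d) and monotonicity of $\Phi$. The final lower bound therefore holds along the whole sequence. Its average is $c_dI$. Fatou's lemma and Lemma~\ref{lem:linear} give
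\[
\liminf_{\theta\to0}\ \inf_\tau L(\pi_\tau,\cC_\theta)/\theta\ge c_dI .
\]
Together with part (i), this shows that $L^*(\cC_\theta)\sim I\theta$ and that the ratio tends to $c_d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Note that $\varepsilon=\theta^{n+2}$. Constants in this proof may also depend on $u$ and $\eta$. By Jensen's inequality and $\log y\le y-1$,
\begin{equation}\label{eq:lse}
\int l\,\dd\mu\le\kappa\log\int e^{l/\kappa}\dd\mu\le e^{\sup l/\kappa}\int l\,\dd\mu .
\end{equation}
If $\sup l=O(\theta^2)$, then the last exponential factor tends to $1$, and $l\le M$ for small $\varepsilon$.

\emph{Step 1: the best response to a concentrated density.}
Let the policies $\pi=\pi^\varepsilon$ have $\mu$-densities $p$ with
\[
p\le C\theta^{-n}e^{-c|a-a^*|^2/\theta},\qquad P:=\av{s^2\int p^2\dd\mu}\asymp\theta^{-n}.
\]
We claim that
\begin{equation}\label{eq:response}
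\sup_{l\in\cC^\pi_{\kappa,\varepsilon}}\av{\int h(l)\,\dd\pi}=\sqrt{2\varepsilon P}+o(\theta).
\end{equation}
By Lemma~\ref{lem:resolvent}(c), $D^\pi/D^{\pi_0}\to1$ uniformly. So \eqref{eq:lse} gives $\av{\int l\,\dd\mu}\le(1+o(1))\varepsilon$ for all allowed $l$. Fix $\eta\in(0,1)$. The region $\{l>\eta\}$ contributes at most $C\theta^{-n}\varepsilon/\eta=O(\theta^2)$. The region $\{|a-a^*|>\eta\}$ contributes an exponentially small amount. On the remaining region, $k$ is as close to $1$ as we wish when $\eta$ is small. Cauchy--Schwarz in \eqref{eq:harm} then gives the upper bound in \eqref{eq:response}.

For the lower bound, take $l=(1-\eta)\varepsilon s^2p^2/P$. Then $\sup l=O(\theta^2)$, so $l$ is allowed for small $\varepsilon$ by \eqref{eq:lse}. It achieves $(1+o(1))\sqrt{2(1-\eta)\varepsilon P}$. Let $\eta\to0$.

\emph{Step 2: parts (i) and (ii).}
In (i), Lemma~\ref{lem:soft} gives $\|\zeta\|_\infty=O(\theta^{3/4})=o(\sqrt\theta)$. By Lemma~\ref{lem:laplace}, Step~1 applies with $P\sim\theta^{-n}\av{wu^{-n}}$, and the averaged gap is asymptotic to $n\theta\av{u}$. Lemma~\ref{lem:linear} proves (i).

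For $S>0$, elementary calculus gives
\begin{equation}\label{eq:min}
\min_{u>0}\big(nu+\sqrt{2S}\,u^{-n/2}\big)=(n+2)u_*,\qquad u_*=(S/2)^{1/(n+2)},
\end{equation}
and $u_*$ is the only minimizer. For (ii), it remains to exclude constant temperatures with $\tau/\theta\to\infty$ or $\tau/\theta\to0$.

In the first case, Lemmas~\ref{lem:soft} and~\ref{lem:laplace}(b) show that the mean gap is at least $c(\tau\wedge1)$. Hence $L_\varepsilon(\pi_\tau)/\theta\to\infty$. In the second case, take
\[
l=c'\eta^{-n}\theta^2\,\mathbf 1\{|a-a^*(x)|^2\le\eta\theta\},
\]
with $c'>0$ small and independent of $\eta$. By \eqref{eq:lse}, it is allowed for small $\varepsilon$. The Gibbs mass of its support tends to $1$. So $\liminf L_\varepsilon(\pi_\tau)/\theta$ is at least a fixed multiple of $\eta^{-n/2}$. Letting $\eta\to0$ proves (ii).

\emph{Step 3: the upper bound in (iii).}
For positive continuous $u$, put $y=(n+2)\theta u$. From $\mu(Q_x\le y)=vy^n$ we get
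\begin{equation}\label{eq:parabola}
\int(y-Q_x)_+\dd\mu=\frac{vy^{n+1}}{n+1},\qquad\int(y-Q_x)_+^2\dd\mu=\frac{2vy^{n+2}}{(n+1)(n+2)} .
\end{equation}
Hence the density $p\propto(y-Q_x)_+$ satisfies $\int Q_xp\,\dd\mu=n\theta u$ and $s^2\int p^2\dd\mu=\chi w(\theta u)^{-n}$. By Step~1 and Lemma~\ref{lem:linear}, its loss divided by $\theta$ tends to $n\av{u}+\sqrt{2\chi\av{wu^{-n}}}$.

H\"older's inequality gives $\av{wu^{-n}}\ge W\av{u}^{-n}$. Equality is approached by taking $u\propto(w+\eta)^{1/(n+1)}$ and letting $\eta\to0$. By \eqref{eq:min}, the infimum of the limit is $(n+2)(\chi W/2)^{1/(n+2)}$. The same computation for (i) replaces $\chi$ by $1$, which gives the factor $c_d'$. With $j=n+2$, Stirling's bound $\Gamma(j+1)>2(j/e)^j$ gives
\[
(c_d')^j=\frac{2(j/2)^j}{\Gamma(j+1)}<(e/2)^j .
\]

\emph{Step 4: the lower bound in (iii).}
It suffices to consider policies with $L_\varepsilon(\pi)=O(\theta)$. For these, Lemma~\ref{lem:linear} gives $D^\pi/D^{\pi_0}\to1$ uniformly. Fix $\eta\in(0,1)$ and put
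\[
\bar u=(1-\eta)(\chi W/2)^{1/(n+2)},\qquad u=\bar u\,(w/W)^{1/(n+1)},\qquad y=(n+2)\theta u .
\]
Define $\sqrt{2l}=(y-Q_x)_+/s$ on $\{s\ge\eta\}$, and $l=0$ elsewhere. Then $\sup l=O(\theta^2)$, and \eqref{eq:parabola} gives
\[
\av{\int l\,\dd\mu}\le\frac{2\varepsilon}\chi\av{\frac{u^{n+2}}w}=(1-\eta)^{n+2}\varepsilon .
\]
So $l$ is allowed for small $\varepsilon$. This perturbation makes all nearly optimal actions equally bad. Indeed, \eqref{eq:gap} and \eqref{eq:harm} give $\Delta+h(l)\ge(1-o(1))\,y$, uniformly over all actions and all states with $s\ge\eta$. By Lemma~\ref{lem:linear},
\[
\liminf L_\varepsilon(\pi)/\theta\ge(n+2)\av{u\mathbf 1_{\{s\ge\eta\}}} .
\]
Since $\av{u}=\bar u$, letting $\eta\to0$ proves (iii).

\emph{Step 5: part (iv).}
Let $l(x,\cdot)$ be a continuous bump of height $M$ at $a^*(x)$. If its support is small enough, then \eqref{eq:lse} shows that $l\in\cC^\pi_{\kappa,\varepsilon}$ for every $\pi$. By \eqref{eq:harm} and Lemma~\ref{lem:linear}, $L(\pi_0,\{l\})\ge c$. Proposition~\ref{prop:greedy}, applied to $\{l\}$, completes the proof.
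\end{proof}

\end{document}
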